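\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ca}{\textsf{CA}}
\newcommand{\oca}{\textsf{OCA}}
\newcommand{\PP}{\textsf{P}}
\newcommand{\border}{\texttt{\#}}
\newcommand{\blank}{\mathord{\sqcup}}

\newenvironment{problem}[1]
  {\begin{quote}\noindent\textbf{\itshape#1}\par\smallskip\itshape}
  {\end{quote}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Inductive Inference of Cellular Automata,\\ One Entry at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{interval} $(w,w',i)$ requires a cellular automaton to turn the word
$w$ into the word $w'$ in exactly $i$ steps. Kutrib, McQuillan, Raucci, and
Wendlandt proved that one can decide in polynomial time whether some one-way
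(or two-way) cellular automaton satisfies a given finite set of intervals,
and construct such an automaton if there is one. Here the numbers $i$ are
written in unary, and the automaton may use states that do not occur in the data.

We give a short, self-contained proof of this theorem. The unknown entries of
the space-time diagrams are filled with distinct new numbers. Whenever two
different entries lie below equal neighborhoods, the larger is overwritten
by the smaller, at that one position only. A decreasing sum gives the time
bound, and one equation shows that no solvable instance is rejected. The
proof also covers a partially prescribed transition function. Under the same
conventions, we include short proofs that verification, partial inference,
and inference are $\PP$-complete.
\end{abstract}

\section{Introduction}

Inductive inference asks for a grammar or an automaton that explains finitely
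many observations; see~\cite{higuera} for an overview. For a cellular
automaton, the natural observations are configurations. If they are taken at
consecutive times, the transitions can be read off. If there are gaps between
them, the missing configurations have to be found along with the transitions.
Search methods for data with gaps have been proposed by Bo{\l}t, Baetens, and
De~Baets~\cite{bolt} and by Elser~\cite{elser}.

Kutrib, McQuillan, Raucci, and Wendlandt~\cite{kmrw} settled the complexity of
this task for one-dimensional two-way and one-way cellular automata ($\ca$ and
$\oca$), when the gap lengths are given in unary and additional states are
allowed. Their main result~\cite[Theorem~4]{kmrw} is that this Interval
Inference Problem is solvable in polynomial time. Their algorithm inserts the
intervals in order of distance and maintains a deterministic transition table
for those seen so far. Inserting a target word forces states to be identified
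in all diagrams and in the table. This can make the table nondeterministic, so
a subroutine works through a list of further identifications. Rejections are
justified by an induction over the cells on which an entry depends.

A second route to the theorem is available from general theory. Intervals can
be read as equations between ground terms, whose consequences can be computed
by congruence closure~\cite{dst,kozen,no}. This route, too, rests on
identification: it merges equivalence classes of terms and builds a model from
the resulting classes.

The proof given here shows that states need not be identified at all. A
disagreement between two entries is repaired by changing one of them, and all
other occurrences of the old value stay as they are. The repair may create new
disagreements, but these need no special treatment, since the sum of the
entries has dropped. So the algorithm is a single loop, and nothing but the
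diagrams is carried from one round to the next. There is no transition table
to maintain, no task list, and no order of processing. The analysis uses no
dependency cones, terms, or equivalence relations.

The ingredients have the following origins. Matrices of numbered states, and
rejection when two input letters collide, are taken from~\cite{kmrw}. Padding
unknown data with new symbols, and mapping these into a hypothetical solution,
is the idea behind the chase in database theory~\cite{honeyman,mms}. Passing on
the smaller of two labels is familiar from algorithms for connected components;
see, for example,~\cite{burkhardt}. Our contribution is the proof obtained by
combining them. The polynomial-time and completeness results themselves are
due to~\cite{kmrw}.

The main theorem is Theorem~\ref{thm:main} in Section~\ref{sec:inference}. Its
proof needs only the definitions in Section~\ref{sec:prelim}.
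Section~\ref{sec:verification} provides one reduction, from which we recover
the three $\PP$-completeness results of~\cite{kmrw} as well.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{kmrw}. Accepting states and the input alphabet play
no role in the problems below, so we leave them out.

A \emph{two-way cellular automaton} ($\ca$) has a finite set $Q$ of
\emph{states}, a \emph{boundary symbol} $\border\notin Q$, and a partial
\emph{local transition function}
\[
\delta\colon (Q\cup\{\border\})\times Q\times(Q\cup\{\border\})\to Q,
\]
given as a table. A \emph{configuration} is a word $a_1\cdots a_\ell\in Q^+$.
Its successor $\Delta(a_1\cdots a_\ell)$ is the word of length $\ell$ whose
$c$th letter is $\delta(a_{c-1},a_c,a_{c+1})$, where $a_0=a_{\ell+1}=\border$,
provided that all these values are defined. In a \emph{one-way cellular
automaton} ($\oca$) the first argument of $\delta$ is absent, and the $c$th
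letter is $\delta(a_c,a_{c+1})$. The \emph{space-time diagram} of $i$ steps on
$w$ is the matrix with rows $0,\dots,i$ and columns $0,\dots,|w|+1$ whose
row~$t$ is $\border\Delta^t(w)\border$.

A \emph{state interval} $(w,w',i)$ consists of two nonempty words of equal
length, the \emph{source} $w$ and the \emph{target} $w'$, and a
\emph{distance} $i\geq 1$. As in~\cite{kmrw}, distances are written in unary.
Thus, the \emph{size} of a finite nonempty set $\rho$ of intervals is the sum
of $|w|+|w'|+i$ over its members. An automaton is \emph{compatible} with $\rho$
if all letters in $\rho$ are among its states and $\Delta^i(w)=w'$ for every
$(w,w',i)\in\rho$. It may have further states.

Completeness for $\PP$ refers to the decision versions of the problems and to
log-space reductions.

\section{Interval Verification Problems}\label{sec:verification}

In the first problem, the automaton is part of the input.

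\begin{problem}{$\ca$ (resp.\ $\oca$) Interval Verification Problem.}
Decide whether a given $\ca$ (resp.\ $\oca$) is compatible with a given set of
state intervals.
\end{problem}

In~\cite{kmrw}, hardness is shown by an $\oca$ that evaluates a monotone
circuit. We combine two standard simulations instead: a Turing machine is a
local rule on its tape, and a one-way automaton can carry out such a rule at
half speed while shifting the tape (cf.~\cite{bucher,smith}).

\begin{theorem}\label{thm:verify}
With distances in unary, the $\ca$ (resp.\ $\oca$) Interval Verification
Problem is $\PP$-complete, even for a single interval.
\end{theorem}

\begin{proof}
An interval $(w,w',i)$ is checked with $i\cdot|w|$ table look-ups, so the
problem is in $\PP$.

Let $L\in\PP$. Choose a polynomial $p$ and a deterministic one-tape Turing
machine that decides whether $x\in L$ in fewer than $s=p(|x|)$ steps, where
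$s>|x|$. We may assume that it starts on square~$1$ with $x$ on squares
$1,\dots,|x|$, never leaves the squares $1,\dots,s$, and finally idles on
square~$1$ of an erased tape, in state $q_+$ if and only if $x\in L$. Let
$C_t(c)$ be the symbol on square $c\in\mathbb{Z}$ at time $t$, together with
the machine's state if the head is there. These values lie in a finite
alphabet $B$ containing the blank $\blank$, and there is a function
$f\colon B^3\to B$, independent of $x$, with
\[
C_{t+1}(c)=f\bigl(C_t(c-1),C_t(c),C_t(c+1)\bigr).
\]

Define an $\oca$ $M_L$ with states $a$ and $[a,b]$, for $a,b\in B$, by
\begin{align*}
\delta(a,b)&=[a,b], & \delta([a,b],[b,d])&=f(a,b,d),\\
\delta(a,\border)&=[a,\blank], & \delta([a,b],\border)&=f(a,b,\blank),
\end{align*}
and extend $\delta$ arbitrarily to a total function. Two steps of $M_L$ turn
$a_1\cdots a_\ell\in B^+$ into the word whose $c$th letter is
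$f(a_c,a_{c+1},a_{c+2})$, where $a_{\ell+1}=a_{\ell+2}=\blank$. All squares to
the right of $s$ are blank at all times. Hence the words
\[
u_t=C_t(t-s+1)\,C_t(t-s+2)\cdots C_t(t+s)
\]
satisfy $\Delta^2(u_t)=u_{t+1}$ for $t\geq0$. Since
$u_s=C_s(1)\cdots C_s(2s)$, we have $x\in L$ if and only if $M_L$ is
compatible with
\[
I_x=\bigl(u_0,\ (q_+,\blank)\,\blank^{2s-1},\ 2s\bigr).
\]
The automaton is fixed, and $I_x$ is computable from $x$ in logarithmic space.
For the two-way problem, regard $M_L$ as a $\ca$ that ignores its left
neighbor.
\end{proof}

\section{Interval Inference Problems}\label{sec:inference}

Now only the intervals are given, and the automaton has to be found.

\begin{problem}{$\ca$ (resp.\ $\oca$) Interval Inference Problem.}
For a given set $\rho$ of state intervals, construct a compatible $\ca$
(resp.\ $\oca$), with a state set of one's choice, or report that none exists.
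\end{problem}

This brings us to the main theorem of~\cite{kmrw}.

\begin{theorem}\label{thm:main}
With distances in unary, the $\ca$ (resp.\ $\oca$) Interval Inference Problem
is solvable in polynomial time.
\end{theorem}

\begin{proof}
Name the letters occurring in $\rho$ by $1,\dots,k$, and write $0$ for
$\border$. For each $(w,w',i)\in\rho$, set up a matrix with $i+1$ rows, whose
first row is $0w0$, whose last row is $0w'0$, and whose two outer columns are
zero. Fill the remaining positions of all these matrices with the numbers
$k+1,k+2,\dots$, using each number once. Let $N$ be the total number of
positions. Then all entries are at most $N$, and $N=O(n^2)$ if $\rho$ has
size~$n$.

A position is \emph{inner} if it lies neither in a first row nor in an outer
column. The \emph{neighborhood} of an inner position $(t,c)$ is the tuple of
current entries at $(t-1,c-1)$, $(t-1,c)$, and $(t-1,c+1)$ in its matrix. For
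$\oca$, omit the first component, here and below. A \emph{conflict} is a pair
of inner positions, in the same matrix or not, that have equal neighborhoods
but different entries. The algorithm is as follows.
\begin{quote}
\textbf{While} there is a conflict, choose any one, and let $p<q$ be its two
entries.\\
\hspace*{1.5em}If $q\leq k$, reject and stop. Otherwise, overwrite this one
entry $q$ by $p$.\\[3pt]
\textbf{Output} the table $\delta$ that maps the neighborhood of each inner
position to its entry.
\end{quote}

\emph{The running time is polynomial.} The sum of all entries is at most $N^2$
initially, and each overwriting lowers it. So there are at most $N^2$
overwritings. A conflict can be found, or excluded, by inspecting all pairs of
positions.

\emph{Any output is correct.} When no conflict is left, $\delta$ is a
well-defined partial function. Zeros occur only in the outer columns, because
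values are copied only between inner positions. So $\delta$ is a local
transition function on the states $1,\dots,N$, and by its definition the
matrices are space-time diagrams for it. Entries that are at most $k$ are never
overwritten, so the first and last rows still hold the sources and targets.
Hence this automaton is compatible with $\rho$.

\emph{No solvable instance is rejected.} Suppose that an automaton $M'$ with
local transition function~$\delta'$ is compatible with $\rho$. Its space-time
diagrams for the intervals have the same shapes as our matrices. Put $h(x)=x$
for $0\leq x\leq k$. For an initial entry $x>k$, let $h(x)$ be the state that
the diagrams of $M'$ have at the unique position where $x$ was placed. With
$h$ fixed in this way, the following holds at the start:
\begin{equation}\tag{$*$}\label{eq:inv}
\text{applying $h$ to every entry turns our matrices into the diagrams of $M'$.}
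\end{equation}
Assume that \eqref{eq:inv} holds when a conflict with neighborhood $(x,y,z)$
and entries $p<q$ is chosen. Reading the diagrams of $M'$ at its two positions
gives
\[
h(p)=\delta'\bigl(h(x),h(y),h(z)\bigr)=h(q).
\]
As $h$ is the identity on $\{0,\dots,k\}$, this rules out $q\leq k$. It also
shows that overwriting $q$ by $p$ preserves~\eqref{eq:inv}. So the algorithm
never rejects.
\end{proof}

For an explicit bound, find conflicts by radix sorting the inner positions by
their neighborhoods and comparing consecutive ones. This takes $O(N)$ steps per
round on a random access machine, and $O(N^3)$, hence $O(n^6)$, steps in all.

\begin{example}
Consider the $\oca$ problem for the intervals $(111,221,2)$ and $(11,21,2)$,
so that $k=2$. The initial matrices are on the left and the final ones are on
the right.
\[
\begin{pmatrix}0&1&1&1&0\\0&3&4&5&0\\0&2&2&1&0\end{pmatrix}
\begin{pmatrix}0&1&1&0\\0&6&7&0\\0&2&1&0\end{pmatrix}
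\quad\longrightarrow\quad
\begin{pmatrix}0&1&1&1&0\\0&3&3&5&0\\0&2&2&1&0\end{pmatrix}
\begin{pmatrix}0&1&1&0\\0&3&5&0\\0&2&1&0\end{pmatrix}
\]
The entries $3$, $4$, and $6$ all have neighborhood $(1,1)$. One possible run
overwrites $6$ by $4$, and then the $4$ in the first matrix by $3$. The $4$ in
the second matrix stays until a third round overwrites it by~$3$. A fourth
round overwrites $7$ by $5$. The output is
\[
\delta(1,1)=3,\quad \delta(1,\border)=5,\quad
\delta(3,3)=\delta(3,5)=2,\quad \delta(5,\border)=1.
\]
If the second target were $22$, the same four rounds would leave the letters
$1$ and $2$ below the neighborhood $(5,0)$, and the algorithm would
reject.\hfill$\blacksquare$
\end{example}

\subsection{The Partial Interval Inference Problem}

In the last problem, some transitions are prescribed in advance.

\begin{problem}{Partial $\ca$ (resp.\ $\oca$) Interval Inference Problem.}
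For a given set $\rho$ of state intervals and a given partial transition
function~$\delta_0$, construct a compatible $\ca$ (resp.\ $\oca$), possibly
with additional states, whose local transition function extends $\delta_0$, or
report that none exists.
\end{problem}

The next two theorems are stated in~\cite{kmrw}. The arXiv version omits their
proofs, but indicates that hardness is inherited from verification. We obtain
it in that way, too.

\begin{theorem}\label{thm:partial}
With distances in unary, the Partial $\ca$ (resp.\ $\oca$) Interval Inference
Problem is solvable in polynomial time, and it is $\PP$-complete.
\end{theorem}

\begin{proof}
Proceed as for Theorem~\ref{thm:main}, counting the states that occur in
$\delta_0$ among the letters $1,\dots,k$. For each transition
$\delta_0(x,y,z)=a$, add to the matrices the piece
\[
\begin{matrix}x&y&z\\&a&\end{matrix}
\]
whose only inner position is the lower one (omit $x$ for $\oca$), and count its
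positions in $N$. All entries of a piece are at most $k$. So it never changes,
and any output extends $\delta_0$. For the same reason $h$ fixes the piece, and
thus $h(a)=\delta'(h(x),h(y),h(z))$ whenever $\delta'$ extends $\delta_0$. The
rest of the proof is unchanged.

For hardness, take $M_L$ and $I_x$ from the proof of Theorem~\ref{thm:verify},
and let $\delta_0$ be the transition function of $M_L$. It is total on the
states of $M_L$, so every extension behaves like $M_L$ on the source of $I_x$.
Hence $(\{I_x\},\delta_0)$ has a solution if and only if $x\in L$.
\end{proof}

Finally, a total transition function can be prescribed by intervals alone.

\begin{theorem}\label{thm:complete}
With distances in unary, the $\ca$ (resp.\ $\oca$) Interval Inference Problem
is $\PP$-complete.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, only hardness remains. Let $Q$ be the state set and
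$\Delta$ the successor map of $M_L$, and consider the fixed set
\[
\rho_L=\{\,(u,\Delta(u),1)\mid u\in Q^+,\ |u|\leq 3\,\}.
\]
Every transition of $M_L$ is used on some such word $u$. So an automaton of the
same type is compatible with $\rho_L$ exactly if its local transition function
extends that of $M_L$. By the preceding proof, $\rho_L\cup\{I_x\}$ has a
compatible automaton if and only if $x\in L$.
\end{proof}

\section{Concluding Remarks}

The algorithm was chosen for the brevity of its proof rather than for speed.
Since $h(p)=h(q)$, the same proof allows any further occurrences of $q$ to be
overwritten along with the chosen one. If all of them are, then each
overwriting removes a number for good, and the running time drops to $O(N^2)$.
This variant is essentially the chase, or a naive congruence closure. Global
identification of states is thus a way to accelerate the algorithm, while
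correctness and polynomial time hold without it.

Both conventions of~\cite{kmrw} are used. Unary distances make the matrices
polynomially large. For distances written in binary, the running time is
polynomial in the input length and the largest distance, which gives the
fixed-parameter tractability noted in~\cite{kmrw}. The freedom to add states
lets us keep the numbers above $k$ that survive. The number of states is not
minimized, and nothing is claimed about inference over a prescribed state set.

\end{document}
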